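# Fix the Rotation, Randomize the Input: A Short Proof of the RaBitQ Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

RaBitQ (Gao and Long, SIGMOD 2024) uses a random rotation to compress a $D$-dimensional unit vector into $D$ bits. Its main theorem says that the resulting inner product estimator is unbiased, has a sub-Gaussian confidence interval, and errs by $O(1/\sqrt D)$ with high probability. The original proof determines the joint distribution of two random projections and imports two concentration inequalities on the sphere. We give a self-contained proof that needs none of these steps. The distribution of the projections is the same for all inputs, so we may fix the rotation and draw the input from a cube. Drawing the query direction from the vertices gives the confidence interval. Drawing the data vector from the solid cube gives the rate. The proof covers every $D\ge2$ and yields the optimal value, $c_0=1/2$, of the constant left unspecified in the theorem.

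## 1 Introduction

Estimating inner products from short codes is a basic step in approximate nearest neighbor search. RaBitQ [1] replaces a unit data vector $\mathbf o$ by the nearest vertex $\bar{\mathbf o}$ of a randomly rotated hypercube. For a unit query $\mathbf q$, it estimates $\langle\mathbf o,\mathbf q\rangle$ by $\langle\bar{\mathbf o},\mathbf q\rangle/\langle\bar{\mathbf o},\mathbf o\rangle$. The guarantee for this estimator [1, Theorem 3.2] lets a search algorithm discard candidates without computing their exact distances.

The analysis is much longer than the algorithm. The error is a fraction, and its two parts are treated with different tools. <u>Numerator</u>: The rotation is generated row by row with the Gram–Schmidt process. This shows that the numerator contains an independent factor distributed as a coordinate of a random unit vector, to which a tail bound for spherical caps is applied. <u>Denominator</u>: The mean of $\langle\bar{\mathbf o},\mathbf o\rangle$ is computed with Gamma functions. Its deviation is then bounded by the concentration of Lipschitz functions on the sphere. A symmetry argument like that of DRIVE [2] can replace the Gram–Schmidt step, but it leaves both spherical estimates to be proved.

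In this paper, we use the symmetry to remove those estimates too. A probability that is the same for all inputs equals its average under *any* distribution of inputs. That distribution need not be spherical, and cubes are easier to work with. <u>Numerator</u>: A random vertex of a cube turns the numerator into a sum of independent signs. <u>Denominator</u>: A random point of a solid cube reduces the bound to the volume of a simplex. Table 1 compares the two proofs.

**Table 1: What each proof uses.**

| Claim | This paper | Original proof [1] |
|---|---|---|
| Unbiasedness | A change of sign | Joint distribution via Gram–Schmidt, with an independence statement |
| Confidence interval | Markov's inequality and $\cosh x\le e^{x^2/2}$ | The same joint distribution and a cited spherical tail bound |
| Rate $O(1/\sqrt D)$ | The volume of a simplex | The spherical density, Gamma functions and cited Lipschitz concentration |

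Our contributions are the following.

1. We prove all three claims of the theorem in about one page (Appendices A–D), without invoking a lemma of [1] or an external concentration theorem.
2. We make the bounds explicit. The confidence interval fails with probability at most $2e^{-\epsilon_0^2/2}$, and the rate holds with explicit constants for every dimension and failure probability.

Section 2 defines the estimator. Section 3 develops three lemmas and states the theorem. Section 4 credits earlier work, and Section 5 concludes.

## 2 RaBitQ and Its Estimator

**Quantized Vector.** Let $D\ge2$ and let $P$ be a uniformly random $D\times D$ orthogonal matrix. We use only the fact that $UP$ has the same distribution as $P$ for every fixed orthogonal matrix $U$.

The codebook consists of the vectors $P\mathbf x$ with $\mathbf x\in\{\pm1/\sqrt D\}^D$. The codeword nearest to a unit vector $\mathbf o$ maximizes $\langle P\mathbf x,\mathbf o\rangle=\langle\mathbf x,P^\top\mathbf o\rangle$. Hence

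$$
\bar{\mathbf o}=\frac{P\,\mathrm{sgn}(P^\top\mathbf o)}{\sqrt D},\qquad
\langle\bar{\mathbf o},\mathbf o\rangle=\frac{\|P^\top\mathbf o\|_1}{\sqrt D}\ge\frac1{\sqrt D}.\tag{1}
$$

Here $\mathrm{sgn}$ acts on each coordinate, and $\bar{\mathbf o}$ is a unit vector. Ties have probability zero, and we break them by setting $\mathrm{sgn}(0)=1$.

**Estimation Error.** Write the unit query as $\mathbf q=\langle\mathbf o,\mathbf q\rangle\,\mathbf o+s\,\mathbf v$, where $s=\sqrt{1-\langle\mathbf o,\mathbf q\rangle^2}\le1$ and $\mathbf v$ is a unit vector orthogonal to $\mathbf o$. If $s=0$, choose any such $\mathbf v$. Taking the inner product with $\bar{\mathbf o}$ gives the identity from which [1] also starts:

$$
\mathrm{err}:=\frac{\langle\bar{\mathbf o},\mathbf q\rangle}{\langle\bar{\mathbf o},\mathbf o\rangle}-\langle\mathbf o,\mathbf q\rangle
=s\cdot\frac{\langle\bar{\mathbf o},\mathbf v\rangle}{\langle\bar{\mathbf o},\mathbf o\rangle}.\tag{2}
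$$

## 3 The Analysis of the Estimator

Section 3.1 shows that we are free to choose the pair $(\mathbf o,\mathbf v)$. Sections 3.2 and 3.3 make one choice for the numerator of (2) and another for the denominator. Section 3.4 combines the results.

### 3.1 Moving the Randomness to the Input

Rotating the pair $(\mathbf o,\mathbf v)$ has the same effect as rotating the codebook in the opposite direction. This gives our first lemma, proved in Appendix A.

**Lemma 3.1 (Invariance).** *The joint distribution of $(\langle\bar{\mathbf o},\mathbf o\rangle,\langle\bar{\mathbf o},\mathbf v\rangle)$ is the same for all orthonormal pairs $(\mathbf o,\mathbf v)$. It is also unchanged if the pair is drawn at random, in any way, independently of $P$.*

To bound the probability of an event about these two inner products, it therefore suffices to choose a random input and prove the bound **for each fixed $P$**. Averaging over $P$ and applying the lemma then gives the same bound for each fixed input and a random $P$.

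### 3.2 Bounding the Numerator with the Vertices of a Cube

The quantized vector does not depend on $\mathbf v$. We keep $\mathbf o$ and draw $\mathbf v$ from the vertices of a cube in the hyperplane orthogonal to $\mathbf o$. For fixed $P$, the numerator is then a sum of independent signs with fixed weights. Appendix B bounds this sum.

**Lemma 3.2 (Numerator).** *For every orthonormal pair $(\mathbf o,\mathbf v)$ and every $\epsilon_0>0$,*

$$
\mathbb P\left\{|\langle\bar{\mathbf o},\mathbf v\rangle|>\sqrt{1-\langle\bar{\mathbf o},\mathbf o\rangle^2}\cdot\frac{\epsilon_0}{\sqrt{D-1}}\right\}\le2e^{-\epsilon_0^2/2}.
$$

### 3.3 Bounding the Denominator with the Solid Cube

The rate $O(1/\sqrt D)$ only requires the denominator to stay away from zero, so we do not need its mean. We take $\mathbf o$ to be the direction of a random point of $[-1,1]^D$. By (1), a small denominator forces this point into a small rotated $\ell_1$ ball. Appendix C compares the two volumes.

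**Lemma 3.3 (Denominator).** *For every unit vector $\mathbf o$ and every $a>0$,*

$$
\mathbb P\{\langle\bar{\mathbf o},\mathbf o\rangle\le a\}\le(ea)^D.
$$

### 3.4 Summary of the Guarantees

The three lemmas give Theorem 3.2 of [1] with explicit constants. The deduction is in Appendix D.

**Theorem 3.4 (Estimator).** *Let $D\ge2$, let $\mathbf o,\mathbf q\in\mathbb R^D$ be unit vectors, and define $\mathrm{err}$ by (2).*

*(a) The estimator is unbiased: $\mathbb E[\mathrm{err}]=0$.*

*(b) For every $\epsilon_0>0$,*

$$
\mathbb P\left\{|\mathrm{err}|>\sqrt{\frac{1-\langle\bar{\mathbf o},\mathbf o\rangle^2}{\langle\bar{\mathbf o},\mathbf o\rangle^2}}\cdot\frac{\epsilon_0}{\sqrt{D-1}}\right\}\le2e^{-\epsilon_0^2/2}.
$$

*(c) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|\mathrm{err}|\le e\left(\frac3\delta\right)^{1/D}\sqrt{\frac{2\ln(3/\delta)}{D-1}}.
$$

Part (b) is the bound $2e^{-c_0\epsilon_0^2}$ of [1] with $c_0=1/2$. Appendix E shows that no larger constant works in all dimensions.

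Part (c) makes precise the claim that the error is $O(1/\sqrt D)$ with high probability. The factor before the square root is at most $e^2$ whenever $\delta\ge3e^{-D}$. Thus the error is $O\big(\sqrt{\ln(3/\delta)/D}\big)$ with an absolute constant, down to exponentially small failure probabilities.

## 4 Related Work

**Quantization after a Random Rotation.** The theorem and the identity (2) are due to Gao and Long [1]. The vector $\bar{\mathbf o}/\langle\bar{\mathbf o},\mathbf o\rangle$ appeared earlier as the unbiased reconstruction of DRIVE [2]. Theorem 3 of that paper proves unbiasedness from rotation invariance, and our proof of part (a) uses the same idea. Theorem 4 there bounds the mean squared error, which does not by itself give a sub-Gaussian tail. EDEN [3] and extended RaBitQ [4] treat codes with several bits per coordinate. Ann, Lee and Oh [5] give high-probability guarantees for related quantizers.

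**Later Analyses of RaBitQ.** RaBitQ-SSD [6, Appendix A.3] analyzes a variant of the estimator, again through the spherical tail bound. UBASE [7, Appendix E] uses the invariance expressed in Lemma 3.1 and then obtains concentration through Gaussian matrices and their singular values. We claim no novelty for the invariance. Our contribution is to combine it with the two cube distributions, which we have not seen in an earlier analysis of this estimator.

**Classical Tools.** Exchanging a random transformation for a random input is familiar from proofs of the Johnson–Lindenstrauss lemma [8], where the new input is uniform on the sphere. The computation (3) below is Hoeffding's [9]. The exponent in Lemma 3.2 matches the classical bound for spherical caps [10], and deriving that bound from random signs may well be folklore. Lemma 3.3 adapts the volume-ratio idea in Szarek's proof of Kashin's theorem [11] (see also [10]). Comparing with a cube spares us the volume of the Euclidean ball.

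## 5 Conclusion

The RaBitQ theorem follows from one invariance and three choices of input. Reversing the query direction gives unbiasedness, a random vertex gives the confidence interval, and a random point of the solid cube gives the rate. The argument relies on full rotation invariance, so it does not directly apply to fast structured rotations such as randomized Hadamard transforms.

## References

[1] J. Gao and C. Long. RaBitQ: Quantizing High-Dimensional Vectors with a Theoretical Error Bound for Approximate Nearest Neighbor Search. SIGMOD, 2024. arXiv:2405.12497.

[2] S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak and M. Mitzenmacher. DRIVE: One-bit Distributed Mean Estimation. NeurIPS, 2021. arXiv:2105.08339.

[3] S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak and M. Mitzenmacher. EDEN: Communication-Efficient and Robust Distributed Mean Estimation for Federated Learning. ICML, 2022.

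[4] J. Gao, Y. Gou, Y. Xu, Y. Yang, C. Long and R. C.-W. Wong. Practical and Asymptotically Optimal Quantization of High-Dimensional Vectors in Euclidean Space for Approximate Nearest Neighbor Search. SIGMOD, 2025. arXiv:2409.09913.

[5] H. Ann, J. Lee and M. Oh. Block-Sphere Vector Quantization. arXiv:2605.19972, 2026.

[6] Y. Xu et al. RaBitQ-SSD: Split Codes and Pipelined I/O for SSD-Resident Vector Search. arXiv:2610.02652, 2026.

[7] Y. Tian et al. UBASE: An AI Search Engine for Trillion-Scale Vector Data Management at ByteDance. arXiv:2608.30607, 2026.

[8] S. Dasgupta and A. Gupta. An Elementary Proof of a Theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22:60–65, 2003.

[9] W. Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.

[10] K. Ball. An Elementary Introduction to Modern Convex Geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.

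[11] S. J. Szarek. On Kashin's Almost Euclidean Orthogonal Decomposition of $\ell_1^n$. *Bull. Acad. Polon. Sci.* 26:691–694, 1978.

## Appendix

### A The Proof of Lemma 3.1

*Proof.* By (1), $\langle\bar{\mathbf o},\mathbf z\rangle=\langle\mathrm{sgn}(P^\top\mathbf o),P^\top\mathbf z\rangle/\sqrt D$ for every $\mathbf z$. So both inner products are fixed functions of $(P^\top\mathbf o,P^\top\mathbf v)$.

Every other orthonormal pair equals $(U^\top\mathbf o,U^\top\mathbf v)$ for some orthogonal $U$. Since $P^\top U^\top=(UP)^\top$, passing to that pair amounts to replacing $P$ by $UP$, which has the same distribution. For a random pair independent of $P$, condition on the pair. ∎

### B The Proof of Lemma 3.2

*Proof.* Extend $\mathbf o$ to an orthonormal basis $\mathbf o,\mathbf b_1,\dots,\mathbf b_{D-1}$. By Lemma 3.1, we may take

$$
\mathbf v=\frac1{\sqrt{D-1}}\sum_{i=1}^{D-1}\sigma_i\mathbf b_i,
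$$

where the $\sigma_i$ are uniform signs, independent of each other and of $P$.

Fix $P$. This fixes $\bar{\mathbf o}$ and $r:=\sqrt{1-\langle\bar{\mathbf o},\mathbf o\rangle^2}$. If $r=0$, then $\bar{\mathbf o}=\mathbf o$ and the event cannot occur. Otherwise, let $w_i:=\langle\bar{\mathbf o},\mathbf b_i\rangle/r$. Since $\bar{\mathbf o}$ is a unit vector, $\sum_iw_i^2=1$. The event in the lemma is exactly $|\sum_iw_i\sigma_i|>\epsilon_0$, and

$$
\mathbb P_\sigma\Big\{\Big|\sum_iw_i\sigma_i\Big|>\epsilon_0\Big\}
\le2e^{-\epsilon_0^2}\prod_i\cosh(\epsilon_0w_i)
\le2e^{-\epsilon_0^2/2}.\tag{3}
$$

The first step applies Markov's inequality to $\exp(\pm\epsilon_0\sum_iw_i\sigma_i)$. The second uses $\cosh x\le e^{x^2/2}$, which follows from the Taylor series because $(2k)!\ge2^kk!$. Now average over $P$. ∎

### C The Proof of Lemma 3.3

*Proof.* By Lemma 3.1, the distribution of $\langle\bar{\mathbf o},\mathbf o\rangle$ does not depend on $\mathbf o$. We may therefore take $\mathbf o=\mathbf y/\|\mathbf y\|$, where $\mathbf y$ is uniform in $[-1,1]^D$ and independent of $P$.

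Fix $P$. If $\langle\bar{\mathbf o},\mathbf o\rangle\le a$, then (1) gives

$$
\|P^\top\mathbf y\|_1\le a\sqrt D\,\|\mathbf y\|\le aD.
$$

So $\mathbf y$ lies in a rotated $\ell_1$ ball of radius $aD$. This ball consists of $2^D$ simplices, each of volume $(aD)^D/D!$, while the cube has volume $2^D$. Hence

$$
\mathbb P_{\mathbf y}\{\langle\bar{\mathbf o},\mathbf o\rangle\le a\}\le\frac{(aD)^D}{D!}\le(ea)^D,\tag{4}
$$

where the last step holds because $D^D/D!$ is one term of the series for $e^D$. Now average over $P$. ∎

### D The Proof of Theorem 3.4

*Proof.* (a) By (1), the ratio $\langle\bar{\mathbf o},\mathbf v\rangle/\langle\bar{\mathbf o},\mathbf o\rangle$ is at most $\sqrt D$ in absolute value, so its mean exists. By Lemma 3.1 for the pairs $(\mathbf o,\mathbf v)$ and $(\mathbf o,-\mathbf v)$, the ratio has the same distribution as its negative. Its mean is therefore zero, and (2) gives the claim.

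(b) Divide the inequality inside Lemma 3.2 by $\langle\bar{\mathbf o},\mathbf o\rangle>0$, and use (2) with $s\le1$.

(c) Take $\epsilon_0=\sqrt{2\ln(3/\delta)}$ in (b) and $a=(\delta/3)^{1/D}/e$ in Lemma 3.3. The two bad events have probabilities at most $2\delta/3$ and $\delta/3$. Outside them, $|\mathrm{err}|\le\epsilon_0/(a\sqrt{D-1})$, which is the stated bound. ∎

### E Discussion on the Constants

The proof of the theorem does not use this section. Here we apply Lemma 3.1 with Gaussian inputs to examine the constants as $D\to\infty$.

**The Typical Denominator.** Take $\mathbf o=\mathbf g/\|\mathbf g\|$ for a standard Gaussian vector $\mathbf g$ independent of $P$. For fixed $P$, the vector $\mathbf h=P^\top\mathbf g$ is again standard Gaussian. By (1) and the law of large numbers,

$$
\langle\bar{\mathbf o},\mathbf o\rangle=\frac{\frac1D\sum_i|h_i|}{\big(\frac1D\sum_ih_i^2\big)^{1/2}}\longrightarrow\sqrt{2/\pi}\approx0.8
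$$

in probability. This recovers the value known from [1, 2]. The first factor of the threshold in part (b) thus tends to $\sqrt{\pi/2-1}\approx0.76$, so the factor $e$ in part (c) is not tight. The appendix of [1] also gives the exact mean and a two-sided deviation bound for the denominator. Those facts are not part of the theorem, and we do not reprove them.

**The Optimality of $c_0=1/2$.** Let $\mathbf q\perp\mathbf o$, so that the events in part (b) and Lemma 3.2 coincide. In Appendix B, take instead $\mathbf v=\sum_ig_i\mathbf b_i/\|\mathbf g\|$, where $\mathbf g$ is standard Gaussian in $\mathbb R^{D-1}$ and independent of $P$. By the limit above, $r>0$ with probability tending to one. In that case the event reads

$$
\Big|\sum_iw_ig_i\Big|>\epsilon_0\cdot\frac{\|\mathbf g\|}{\sqrt{D-1}}.
$$

Given $P$, the sum is standard normal, and $\|\mathbf g\|/\sqrt{D-1}\to1$ in probability. The failure probability therefore tends to $\mathbb P\{|N(0,1)|>\epsilon_0\}$. This tail is $e^{-(1/2+o(1))\epsilon_0^2}$ as $\epsilon_0\to\infty$. Hence no bound $2e^{-c_0\epsilon_0^2}$ with $c_0>1/2$ holds for all $D$ and $\epsilon_0$.
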